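# Improving Vertical Federated Learning with ADMM: A Sharp Penalty Threshold and Square-Root Dependence on the Number of Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In vertical federated learning (VFL), $M$ clients hold different features of the same samples and train one model with a server. The VIMADMM method of Xie et al. lets clients do extensive local work between rounds. Its convergence theorem assumes strongly convex local subproblems and gives no rate, and we show that it fails as stated. We replace it with guarantees for arbitrary differentiable local models. After a one-index repair, VIMADMM converges on all problems with an $L$-smooth loss if and only if its penalty exceeds $(3M-2)L$. It then reaches an $\varepsilon$-stationary point in $O(M/\varepsilon^2)$ rounds, with inexact local updates. For convex losses and exact local solves, we give a method that needs only $O(\sqrt M/\varepsilon^2)$ rounds, however nonconvex the local models are. Both rates are optimal among zero-respecting protocols with the corresponding local solvers.

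## I. Introduction

Federated learning trains a model on data that stay with their owners. In its vertical form, each client observes some features of every sample and a server holds the labels. A prediction depends on all clients, so training requires repeated exchanges of per-sample outputs. The number of these rounds is a main cost of VFL.

Xie et al. [1] proposed a multi-head model, VIM, and two methods for it based on the alternating direction method of multipliers (ADMM): VIMADMM and VIMADMM-J. Their main theorem concerns full batches and exact minimization. It asserts that the augmented Lagrangian of VIMADMM decreases and that limit points are stationary.

This guarantee has three weaknesses. It assumes strong convexity in the network parameters, together with bounded heads, embeddings and gradients. It does not bound the number of rounds. Finally, its condition on the penalty omits a necessary dependence on $M$.

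We address all three, and then ask how many rounds are needed. If $M$ clients move their outputs in the same direction, the squared change of the prediction grows like $M^2$. Parallel methods guard against this with a penalty of order $ML$, which slows them by a factor $M$. Independent random fluctuations contribute only order $M$. Our method, VIMMIX, therefore lets each client maintain a mixture of models. It applies the large penalty only to the mean output, for which the problem is convex and can be accelerated.

**Table I.** Rounds to reach $\|\nabla\Phi\|\le\varepsilon$. Here $K=LB^2\Delta/\varepsilon^2\ge1$, $B$ bounds the local Jacobians, $\Delta$ is the initial gap, and $\beta$ is the weight decay on server-held heads. Rows marked † need a convex loss.

| Method | Local models | Local solver | Rounds |
|---|---|---|---|
| VIMADMM [1] | strongly convex subproblems | exact | no rate |
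| Proximal splitting on the outputs [11], [12] | arbitrary | exact | $O(MK)$ |
| Accelerated proximal point† [20], [21] | $\mu$-weakly convex in the outputs, $L\le\mu\le ML$ | exact | $\tilde O(\sqrt{M\mu/L}\,K)$ |
| **Theorem 1** | arbitrary | inexact descent | $O(MK+\beta\Delta/\varepsilon^2)$ |
| **Theorem 2**† | arbitrary | exact | $O(\sqrt M\,K)$ |
| **Theorem 3** (lower bound) | arbitrary | exact, penalty $\ge L$ | $\Omega(\sqrt M\,K)$ |

Our contributions are:

- We prove convergence and a rate for repaired VIMADMM and unchanged VIMADMM-J, without convexity, and determine the exact penalty threshold.
- We reduce the dependence on the number of clients from $M$ to $\sqrt M$ for arbitrary nonconvex local models, with no logarithmic factor in the number of rounds.
- We prove matching lower bounds for zero-respecting protocols. They also show that local gradient steps alone cannot give the $\sqrt M$ rate.

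## II. Related Work

*a) Vertical federated learning.* FedBCD [13] and Flex-VFL [14] take several local gradient steps per round. Their bounds depend on the smoothness of the objective in the model parameters. Beznosikov et al. [15] study saddle-point formulations of VFL. Hu et al. [2] analyze parallel ADMM for linear local models, following the sequential analysis of Hong et al. [3] for the sharing problem [4]. The proof in [1] builds on [2] and [3].

*b) Parallel and nonconvex ADMM.* Undamped parallel updates can diverge even on convex problems [5]. Proximal terms restore convergence for linear coupling, in convex [6] and nonconvex [7], [8] settings. Nonlinear coupling has been treated with proximal or linearized sequential updates [9], [10]. Closest to Theorem 1 are the tight two-block thresholds of Themelis and Patrinos [11]. They apply to a damped form of sharing ADMM, whereas the iteration of [1] is undamped. Applying [11], or the proximal gradient method [12], to the clients' outputs gives $O(MK)$ rounds. To our knowledge, this is the best earlier bound for arbitrary local models.

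*c) Randomization and acceleration.* Closest to Theorem 2 is the work of Bonnans et al. [16]; see also [17]. They relax nonconvex aggregative problems to product distributions and round by independent sampling. We take both ideas from them. They assume bounded output ranges and approximate the optimal value up to a fixed relaxation gap, while we seek stationarity to any accuracy.

Our inner loop adapts conditional gradient sliding [18], and our outer loop adapts recursive regularization [19]. The accelerated proximal point methods [20], [21] need weak convexity, and give no gain once its modulus reaches $ML$. The new step here is that mixtures simulate a *global* proximal step of weight $O(L)$ in $O(\sqrt M)$ rounds.

*d) Lower bounds.* We use zero-respecting algorithms and nonconvex chains [22], split a chain between parties as in [23], and insert quadratic paths between gates as in [24]. Convex feature-partitioned problems are treated in [25]. Our construction must also handle clients that hold identical functions but choose different stationary points.

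## III. VFL with Multiple Heads

### A. VFL Background

Client $k\in[M]$ holds the features $x_j^k$ of samples $j\in[N]$, and the server holds the labels $y_j$. Predictions lie in $\mathcal H=\mathbb R^{N\times d_c}$, with inner product $\langle a,b\rangle=\frac1N\sum_j a_j^\top b_j$.

In VIM, the parameters $\psi_k=(W_k,\theta_k)$ of client $k$ consist of a head and a feature extractor. Its output is $F_k(\psi_k)=(f(x_j^k;\theta_k)W_k)_j\in\mathcal H$. With regularizers $r_k$, the objective is

$$\Phi(\psi)=g\Big(\sum_kF_k(\psi_k)\Big)+\sum_k r_k(\psi_k),\qquad g(z)=\frac1N\sum_j\ell(z_j,y_j).\tag{1}$$

Our convergence proofs do not use the particular form of $F_k$. Write $u(\psi)=(F_k(\psi_k))_k\in\mathcal H^M$, with $\|u\|^2=\sum_k\|u_k\|^2$.

**Assumption 1.** $M\ge2$, each $\ell(\cdot,y_j)$ has an $L$-Lipschitz gradient, $F_k$ and $r_k$ are continuously differentiable, and $\inf\Phi>-\infty$.

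Given a starting point $\psi^0$, let $\Delta\ge\Phi(\psi^0)-\inf\Phi$. Let $B$ bound the operator norms of the Jacobians $DF_k$ on the set $\{\Phi\le\Phi(\psi^0)\}$. For a nonnegative loss with weight decay this set is compact, so $B$ is automatically finite. A *round* consists of one upload by all clients and one reply by the server. As in the theorem of [1], we use full batches.

### B. VFL with Model Splitting

Let $u_k^t=F_k(\psi_k^t)$ and $v^t=\sum_ku_k^t$. In round $t\ge0$, the server computes

$$z^t=\arg\min_z\; g(z)-\langle\lambda^{t-1},z\rangle+\tfrac\rho2\|v^t-z\|^2,\qquad \lambda^t=\lambda^{t-1}+\rho(v^t-z^t),\tag{2}$$

$$s_k^t=z^t-\sum_{i\ne k}u_i^t.\tag{3}$$

These define the local objectives

$$q_k^t(\psi_k)=r_k(\psi_k)+\langle\lambda^t,F_k(\psi_k)\rangle+\tfrac\rho2\|F_k(\psi_k)-s_k^t\|^2.\tag{4}$$

The server updates $W_k$ using $q_k^t(\cdot,\theta_k^t)$. Client $k$ then updates $\theta_k$ using $q_k^t(W_k^{t+1},\cdot)$.

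This differs from VIMADMM in one index. The residual in [1, Eq. (8)] uses the other clients' new heads $W_i^{t+1}$, while (3) uses $W_i^t$. The change costs nothing, and Proposition 1 shows why it is needed.

### C. VFL without Model Splitting

In VIMADMM-J, the server computes (2) and (3), and client $k$ updates all of $\psi_k$ using (4). We analyze this method exactly as it is defined in [1].

## IV. Convergence Analysis for VIMADMM

Put $a=3M-2$ and $\gamma=1-aL/\rho$. Let $\delta^t=\sum_k[q_k^t(\psi_k^t)-q_k^t(\psi_k^{t+1})]$. Our potential is the augmented Lagrangian with its penalty multiplied by $a$:

$$V^t=\sum_kr_k(\psi_k^t)+g(z^t)+\langle\lambda^t,v^t-z^t\rangle+\tfrac{a\rho}2\|v^t-z^t\|^2 .$$

**Theorem 1.** *Let Assumption 1 hold. For parts (A)–(C), let $\rho>(3M-2)L$, and run either method of Section III with local updates that do not increase $q_k^t$.*

**(A)** *For every initialization, $V^t$ is nonincreasing, $V^t\ge\Phi(\psi^t)$, and $v^t-z^t\to0$.*

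**(B)** *If the local updates are exact minimizations, blockwise or joint, then every limit point $(\psi^*,z^*,\lambda^*)$ satisfies*

$$\sum_kF_k(\psi_k^*)=z^*,\qquad\nabla g(z^*)=\lambda^*,\qquad\nabla r_k(\psi_k^*)+DF_k(\psi_k^*)^*\lambda^*=0\quad(k\in[M]).$$

**(C)** *Let $\lambda^{-1}=\nabla g(v^0)$, and suppose that in every round*

$$\sum_k\|\nabla_Wq_k^t(\psi_k^t)\|^2\le2\Lambda\delta^t,\qquad\sum_k\|\nabla_\theta q_k^t(\psi_k^{t+1})\|^2\le\zeta^2.\tag{5}$$

*Then*

$$\Big(\frac1T\sum_{t=1}^T\|\nabla\Phi(\psi^t)\|^2\Big)^{1/2}\le\Big(9B\sqrt{\rho/\gamma}+\sqrt{2\Lambda}\Big)\sqrt{\frac\Delta T}+\zeta .$$

**(D)** *For every $0<\rho\le(3M-2)L$, there are an instance with squared loss and an initialization for which exact minimization cycles with period two and $v^t\ne z^t$.*

*Proof Sketch.* We split the clients' output changes into their average and the deviations from it. The deviations only decrease $V^t$. The remaining terms are bounded by a quadratic form, which we show is nonpositive. This makes all output and dual increments square summable, and (B) and (C) follow. In (D), all clients jump together between two wells. Full proofs are in Appendix A.

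*Remark.* With weight decay $\frac\beta2\|W_k\|^2$, the first condition in (5) holds with $\Lambda=\beta+\rho B^2$. Either an exact head update or one gradient step of size $1/\Lambda$ ensures it. For VIMADMM-J, one may count all parameters as $\theta$ and take $\Lambda=0$. The choices $\rho=2aL$ and $\zeta=\varepsilon/2$ give the bound in Table I. The curvature of the networks affects the local work needed for (5), but does not enter the bound on rounds.

The next result explains why Theorem 1 changes both the penalty condition and the residual of [1].

**Proposition 1.** *Consider VIMADMM with exact minimization and its original residual.*

*(i) There is an instance with $M=5$ that meets the hypotheses of [1, Theorem 1] and violates both its strict decrease and its stationarity conclusion.*

*(ii) For every $M\ge3$ and every $\rho>0$, there is an instance satisfying Assumption 1 on which $\Phi(\psi^t)\to\infty$.*

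The faulty step is Lemma 3 of [1], quoted there from [2]. It amounts to $\|\sum_kd_k\|^2\le2\sum_k\|d_k\|^2$, which fails for $M\ge3$ equal nonzero vectors.

## V. Accelerated VIM with Local Mixtures

We now work without model splitting. Clients solve problems of the same form as (4):

$$\min_{\psi_k}\;r_k(\psi_k)+\langle p,F_k(\psi_k)\rangle+\tfrac{\kappa'}2\|F_k(\psi_k)-c\|^2.\tag{6}$$

**Assumption 2.** Each $\ell(\cdot,y_j)$ is convex. Each client can compute a global minimizer of (6) for all $p,c\in\mathcal H$ and all $\kappa'\ge\kappa$.

Cross-entropy and squared loss are convex. No convexity or weak convexity is required of (6).

**Algorithm 1: Mix$(\Phi,\kappa,\psi^{\rm in})$.** Set $c=\bar u^0=\pi^0=u(\psi^{\rm in})$ and $T_\kappa=\lceil\sqrt{8ML/\kappa}\rceil$. For $t=1,\dots,T_\kappa$, put

$$\alpha=\frac2{t+1},\qquad b=\frac{4ML}t,\qquad\eta=\frac\kappa{2b+2\kappa},\qquad\tau=\lceil4/\eta\rceil,$$

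and perform four steps.

1. *Communication.* Client $k$ sends $o_k=(1-\alpha)\bar u_k^{t-1}+\alpha\pi_k^{t-1}$. The server returns $p=\nabla g(\sum_ko_k)$.
2. *Local updates.* Client $k$ sets $m_1=\pi_k^{t-1}$. For $i=1,\dots,\tau$, it computes a solution $\psi_{k,i}$ of (6) with linear term $p+b(m_i-\pi_k^{t-1})$, center $c_k$ and penalty $\kappa$. It then sets $m_{i+1}=m_i+\eta(F_k(\psi_{k,i})-m_i)$.
3. *Averaging.* It sets $w_k=\frac1\tau\sum_{i\le\tau}F_k(\psi_{k,i})$, $\;\pi_k^t=\frac1\tau\sum_{i\le\tau}m_i$, and $\bar u_k^t=(1-\alpha)\bar u_k^{t-1}+\alpha w_k$.
4. *Sampling.* With probability $\alpha$, it replaces its candidate $\tilde\psi_k$ by a uniformly chosen $\psi_{k,i}$. All random choices are independent.

In one more round, the server compares $\Phi(\tilde\psi)$ with $\Phi(\psi^{\rm in})$. The better point is returned as $\psi^{\rm out}$.

**Algorithm 2: VIMMIX$(\kappa,n)$.** Let $\kappa_s=4^s\kappa$, and let $S\ge0$ be the first index with $\kappa_S\ge ML$. Put $n_0=n$ and $n_s=16$ for $s\ge1$. Start from $\psi^0$ with $\Phi_0=\Phi$. For $s=0,\dots,S$:

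1. Draw $R$ uniformly from $\{0,\dots,n_s-1\}$. Apply Mix$(\Phi_s,\kappa_s,\cdot)$ to the current point $R$ times in succession, and call the result $\psi^{[s]}$.
2. Set $c^s=u(\psi^{[s]})$ and $\Phi_{s+1}=\Phi_s+2\kappa_s\|u(\cdot)-c^s\|^2$.

Finally, the server sends $p=\nabla g(\sum_kc_k^S)$, and client $k$ outputs

$$\hat\psi_k\in\arg\min\; r_k+\langle p,F_k\rangle+\sum_{s=0}^S2\kappa_s\|F_k-c_k^s\|^2 .\tag{7}$$

The added quadratics are separable across clients and are treated as part of the regularizers. After completing the square, every local problem is again of the form (6) with $\kappa'\ge\kappa$.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $\kappa\ge2L$.*

**(A)** *Algorithm 1 uses $T_\kappa+1$ rounds and satisfies*

$$\mathbb E\,\Phi(\psi^{\rm out})\le\inf_\psi\big\{\Phi(\psi)+\kappa\|u(\psi)-u(\psi^{\rm in})\|^2\big\}.$$

**(B)** *If also $\kappa\le ML$, Algorithm 2 uses at most $7(n+15)\sqrt{ML/\kappa}$ rounds and satisfies*

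$$\mathbb E\|\nabla\Phi(\hat\psi)\|^2\le\frac{200\,\kappa B^2\Delta}n .$$

*In particular, $\kappa=2L$ gives $\mathbb E\|\nabla\Phi(\hat\psi)\|^2\le\varepsilon^2$ in $O\big(\sqrt M\,(1+LB^2\Delta/\varepsilon^2)\big)$ rounds.*

*Proof Sketch.* The local loop performs an approximate proximal step on the mean output of a mixture. Its error is proportional to the variance of the outputs it produces, and half of the penalty in (6) pays for this error. The other half pays for independent sampling, which costs only $L/2$ times the total variance. The usual accelerated recursion then gives (A).

Repeating (A) yields a point from which a global proximal step gains little. Each later stage has four times the weight, a sixteenth of the gap, and about half the cost per call. The costs and the errors therefore both form geometric series. Full proofs are in Appendix B.

*Remark.* Messages have size $O(Nd_c)$, as in VIMADMM-J, and a client keeps only one candidate from its mixture. Summing $\tau$ over all rounds gives $O(M(1+K)\log M)$ local solves per client. The saving in rounds thus costs only a logarithmic factor in the number of local solves.

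## VI. Lower Bounds on Communication

**Definition 1.** A protocol in $\mathcal Z(\kappa)$ starts at $\psi^0=0$. Client $k$ keeps a set $P_k$ of active parameter coordinates and a set $I_k$ of active samples, both initially empty. Between rounds it may repeat the following any number of times:

- Choose $\psi_k$ supported on $P_k$, vectors $p,c$ supported on $I_k$, and $\kappa'\ge\kappa$.
- Add the support of $F_k(\psi_k)$ to $I_k$.
- Add to $P_k$ the supports of $\nabla r_k(\psi_k)$, of $DF_k(\psi_k)^*p$, and of a solution of (6).

In a round, the server forms $I=\bigcup_kI_k$. It may repeatedly add the support of $\nabla g(z)$ for $z$ supported on $I$. Every $I_k$ then becomes $I$. The output of client $k$ must be supported on $P_k$.

Only supports are restricted, so all coefficients may be adaptive or random. Started at zero, VIMMIX belongs to $\mathcal Z(\kappa)$. So do VIMADMM-J with $\rho\ge\kappa$ and gradient-exchange methods with any number of local steps.

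**Theorem 3.** *Let $c_0=10^{-9}$, $M\ge2$, $0<\kappa\le ML$ and $0<\varepsilon^2\le c_0\kappa B^2\Delta$. There is an instance of (1) with squared loss and linear $F_k$ that satisfies Assumptions 1 and 2 with constants $L,B,\Delta$ and has the following property. Every protocol in $\mathcal Z(\kappa)$ that uses fewer than*

$$c_0\sqrt{ML\kappa}\;B^2\Delta/\varepsilon^2$$

*rounds outputs a point with $\|\nabla\Phi\|>\varepsilon$.*

*Proof Sketch.* Two groups of clients own alternate blocks of a chain. Nonconvex gates are joined by quadratic paths of length about $\sqrt{ML/\kappa}$. At this length, solving (6) cannot activate a gate that has not been reached, so each round reaches one new block. A small gradient forces every path to carry tension, even if the clients in a group disagree. This is impossible until the last block is reached. Full proofs are in Appendix C.

*Remark.* For small $\varepsilon$, Theorems 2 and 3 match up to a constant for every $\kappa\in[L,ML]$. The complexity of $\mathcal Z(L)$ is therefore $\Theta(\sqrt M\,K)$. Taking $\kappa=ML$ gives $\Omega(MK)$ for protocols that use only local gradients, and for VIMADMM-J with any penalty above its threshold. Hence the rate of Theorem 1(C) for VIMADMM-J is tight, and VIMMIX improves on it by a factor of order $\sqrt M$.

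## VII. Conclusions

Multi-head ADMM needs no convexity of the local models, provided its residual is formed from the old heads and its penalty exceeds $(3M-2)L$. With a convex loss and exact local solves, mixtures of local models reduce the number of rounds from order $M/\varepsilon^2$ to order $\sqrt M/\varepsilon^2$. This is optimal among zero-respecting protocols whose local penalties are at least $L$.

## Appendix

The appendix has four parts, and auxiliary notation is local to each.

- Appendix A proves Theorem 1 and Proposition 1.
- Appendix B proves Theorem 2.
- Appendix C proves Theorem 3.
- Appendix D discusses inexact solves and limitations.

### A. Convergence Guarantees

#### 1) Additional notation and a supporting lemma

Write

$$e^t=\lambda^t-\lambda^{t-1}=\rho(v^t-z^t),\qquad w^t=z^{t+1}-z^t,\qquad d_k^t=u_k^{t+1}-u_k^t,\qquad D^t=\sum_kd_k^t .$$

The function $g$ is $L$-smooth on $\mathcal H$. Since $\rho>L$, the problem in (2) is strongly convex, and its optimality condition gives $\lambda^t=\nabla g(z^t)$. Hence

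$$\|e^{t+1}\|\le L\|w^t\|,\qquad D^t=w^t+\frac{e^{t+1}-e^t}\rho,\qquad s_k^t=u_k^t-\frac{e^t}\rho.\tag{8}$$

**Lemma 1.** *If $\rho>aL$, then for every $t\ge0$,*

$$V^{t+1}\le V^t-\delta^t-\frac\rho2\sum_k\Big\|d_k^t-\frac{D^t}M\Big\|^2-\frac{\gamma\rho}{2a}\|w^t\|^2 .$$

*Proof.* Divide $g$, $r_k$, $\lambda$ and $\rho$ by $\rho/a$. We may then assume $\rho=a$ and $L=1-\gamma$. Drop the index $t$ and mark index $t+1$ by a prime. By (4) and (8),

$$\sum_k[r_k(\psi_k')-r_k(\psi_k)]+\langle\lambda+e,D\rangle+\frac a2\sum_k\|d_k\|^2=-\delta .$$

Moreover,

$$\langle\lambda',v'-z'\rangle-\langle\lambda,v-z\rangle=\langle\lambda,D-w\rangle+\frac{\|e'\|^2}a,\qquad\sum_k\|d_k\|^2=\sum_k\Big\|d_k-\frac DM\Big\|^2+\frac{\|D\|^2}M .$$

The last term of $V$ equals $\frac12\|e\|^2$. With $R=g(z')-g(z)-\langle\lambda,w\rangle$, we obtain

$$V'-V=-\delta-\frac a2\sum_k\Big\|d_k-\frac DM\Big\|^2+Q,$$

$$Q=R-\langle e,D\rangle-\frac a{2M}\|D\|^2+\Big(\frac12+\frac1a\Big)\|e'\|^2-\frac12\|e\|^2 .$$

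It remains to prove $Q+\frac\gamma2\|w\|^2\le0$.

The function $\frac12\|\cdot\|^2-g$ is convex and $2$-smooth. Its Bregman divergence is therefore at least a quarter of the squared difference of its gradients:

$$\tfrac12\|w\|^2-R\ge\tfrac14\|w-e'\|^2 .$$

By (8), also $\gamma\|w\|^2\le\|w\|^2-\|e'\|^2$. With $y=w-e'$, these two bounds give

$$R+\tfrac\gamma2\|w\|^2\le\tfrac34\|w\|^2+\tfrac12\langle e',w\rangle-\tfrac34\|e'\|^2=\tfrac12\|e'\|^2+2\langle e',y\rangle+\tfrac34\|y\|^2 .$$

Put $c=e+e'$ and $n=y-c/a$, so that $D=n+3Me'/a$. Substitute this, together with $e=c-e'$ and $y=n+c/a$, into the left side of the next identity. All terms containing $e'$ cancel because $a=3M-2$:

$$-\langle e,D\rangle-\frac a{2M}\|D\|^2+\Big(1+\frac1a\Big)\|e'\|^2-\frac12\|e\|^2+2\langle e',y\rangle=-X,$$

where $X=\frac12\|c+n\|^2+\frac{M-1}M\|n\|^2$. Thus $Q+\frac\gamma2\|w\|^2\le\frac34\|y\|^2-X$.

Since $y=(1-\frac1a)n+\frac1a(c+n)$, Cauchy–Schwarz gives

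$$\|y\|^2\le\frac{9M(M-1)+2}{a^2}\,X=\frac{a+1}aX\le\frac54X .$$

As $\frac34\cdot\frac54<1$, the lemma follows. ∎

#### 2) Proof of Theorem 1, Part (A)

Monotonicity follows from Lemma 1. Since $\lambda^t=\nabla g(z^t)$ and $a\rho\ge L$, smoothness of $g$ gives $V^t\ge\Phi(\psi^t)\ge\inf\Phi$.

Summing Lemma 1 shows that $\delta^t$, $w^t$ and $d_k^t-D^t/M$ tend to zero. By (8), so do $e^t$, $D^t$ and $d_k^t$. In particular $v^t-z^t\to0$. ∎

#### 3) Proof of Theorem 1, Part (B)

Take a subsequence converging to $(\psi^*,z^*,\lambda^*)$. The first two equations follow from (A) and $\lambda^t=\nabla g(z^t)$. Since $e^t\to0$ and $d_k^t\to0$, both $q_k^t$ and $q_k^{t-1}$ converge locally uniformly along the subsequence to

$$q_k^*=r_k+\langle\lambda^*,F_k\rangle+\tfrac\rho2\|F_k-F_k(\psi_k^*)\|^2 .$$

Exact minimization gives, for all $W$ and $\theta$,

$$q_k^t(\psi_k^t)-\delta^t\le q_k^t(W,\theta_k^t),\qquad q_k^{t-1}(\psi_k^t)\le q_k^{t-1}(W_k^t,\theta).$$

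In the limit, $\psi_k^*$ minimizes $q_k^*$ in each block. Hence $\nabla q_k^*(\psi_k^*)=0$, which is the third equation. ∎

#### 4) Proof of Theorem 1, Part (C)

The initialization gives $z^0=v^0$, $e^0=0$ and $V^0=\Phi(\psi^0)$. By (A), the bound $B$ applies to every iterate. Lemma 1 gives

$$\sum_t\delta^t\le\Delta,\qquad\rho^2\sum_{t,k}\Big\|d_k^t-\frac{D^t}M\Big\|^2\le2\rho\Delta,\qquad\frac{\rho^2}M\sum_t\|w^t\|^2\le\frac{6\rho\Delta}\gamma.\tag{9}$$

Let $h^t=\nabla g(v^t)-\lambda^t$ and $w^{-1}=0$. With all Jacobians evaluated at $\psi_k^t$,

$$\nabla_{W_k}\Phi(\psi^t)=\nabla_Wq_k^t(\psi_k^t)+(D_WF_k)^*(h^t-e^t),$$

$$\nabla_{\theta_k}\Phi(\psi^t)=\nabla_\theta q_k^{t-1}(\psi_k^t)+(D_\theta F_k)^*(h^t+e^t-e^{t-1}-\rho d_k^{t-1}).$$

Because $L\le\rho/(2M)\le\rho/4$, we have $\|h^t\|\le\|e^t\|/4$ and $\|e^t\|\le\frac\rho{2M}\|w^{t-1}\|$. So $\|h^t-e^t\|\le\frac{5\rho}{8M}\|w^{t-1}\|$. By (8), the vector in the second line equals

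$$h^t+\Big(1-\frac1M\Big)(e^t-e^{t-1})-\frac\rho Mw^{t-1}-\rho\Big(d_k^{t-1}-\frac{D^{t-1}}M\Big).$$

Its norm is at most

$$\frac\rho M\Big(\frac{13}8\|w^{t-1}\|+\frac12\|w^{t-2}\|\Big)+\rho\Big\|d_k^{t-1}-\frac{D^{t-1}}M\Big\| .$$

Apply the triangle inequality in $\ell_2$ over $(t,k)$, and use (5) and (9):

$$\Big(\sum_{t=1}^T\|\nabla\Phi(\psi^t)\|^2\Big)^{1/2}\le\sqrt{2\Lambda\Delta}+\zeta\sqrt T+B\Big(\frac{11}4\sqrt6+\sqrt2\Big)\sqrt{\frac{\rho\Delta}\gamma}.$$

The constant in parentheses is less than $9$. ∎

#### 5) Proof of Theorem 1, Part (D)

Take one sample, scalar parameters, $f\equiv1$ and $\ell(z)=Lz^2/2$. Put $\bar\lambda=\rho ML/(\rho+2L)$ and $p=3\bar\lambda$. The condition $\rho\le(3M-2)L$ is equivalent to $p\ge\rho$. Let $r_k=\varphi(W_k)+\theta_k^2/2$, where

$$\varphi(W)=\frac{p-2\rho}2W^2+A\,\frac{(W^2-1)^2}{1+W^2},\qquad A=|p-2\rho|+1 .$$

This function is smooth and coercive.

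Start from $W_k=1$, $\theta_k=0$ and $\lambda^{-1}=-\bar\lambda$. Then (2) gives $\lambda^0=\bar\lambda$, so $\lambda^0+e^0=p$. Up to constants, each head minimizes

$$\varphi(W)+pW+\frac\rho2(W-1)^2=\frac{p-\rho}2(W+1)^2+A\,\frac{(W^2-1)^2}{1+W^2}+\text{const}.$$

Thus $W=-1$ is a minimizer, and it is the only one when $\rho<(3M-2)L$. The state has changed sign. By symmetry it cycles with period two, and $|v^t-z^t|=2\bar\lambda/\rho>0$. ∎

#### 6) Proof of Proposition 1

*(i)* Take one sample, scalar parameters, $M=5$, $f\equiv1$, $\ell(z)=z^2/2$, $\rho=2$ and $r_k=\frac74(W_k^2+\theta_k^2)$. Start from $W_k=1$, $\theta_k=0$ and $\lambda^{-1}=-\frac52$.

Then $z^0=\lambda^0=\frac52$. The head update solves $\frac72W+\frac52+2(W+\frac32)=0$, so $W_k^1=-1$. Also $\theta_k$ stays zero, whatever the residual. The state therefore alternates in sign. The augmented Lagrangian is constant and $|v^t-z^t|=\frac52$, so both conclusions fail.

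In the notation of [1], the hypotheses hold with $L=1$, $\mu_z=3$, $\mu_W=\mu_\theta=\frac72$ and $\sigma_W=\sigma_\theta=L_\theta=1$. The required window is then $1<\rho<\frac72$.

*(ii)* Take one sample, scalar parameters, $f(x;\theta)=\theta$, $r_k=0$ and $\ell(z)=Lz^2/2$. Let $v^0=1$, $\lambda^{-1}=L$ and $p^t=\lambda^t+e^t$.

If $u_k^t\ne0$, the head update moves the output of client $k$ to $u_k^t-p^t/\rho$. If this is also nonzero, the update of $\theta_k$ with the original residual moves it to

$$z^t-\sum_{i\ne k}\Big(u_i^t-\frac{p^t}\rho\Big)-\frac{\lambda^t}\rho=u_k^t+\frac{(M-2)p^t}\rho .$$

Consequently

$$D^t=\frac{M(M-2)}\rho p^t,\qquad e^{t+1}=\frac L{L+\rho}(e^t+\rho D^t).$$

This recursion does not depend on how $v^0$ is divided among the clients. The nonvanishing conditions therefore exclude only countably many values of each $u_k^0$, and we choose a division that avoids them.

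From $e^0=0$ and $\lambda^0=L$, induction gives $e^t\ge0$ and $p^t\ge L$. Hence $v^t\to\infty$. ∎

### B. Acceleration Guarantees

#### 1) A supporting lemma

Fix a client and a round of Algorithm 1, and omit their indices. Write $u_i=F(\psi_i)$, $\pi=\pi^{t-1}$ and $\pi^+=\pi^t$. Let $\operatorname{avg}$ denote the average over $i=1,\dots,\tau$.

**Lemma 2.** *For every local parameter $\psi$, with $u=F(\psi)$,*

$$\begin{aligned}&\operatorname{avg}\Big[r(\psi_i)+\frac\kappa4\|u_i-c\|^2\Big]+\langle p,w-u\rangle+\frac b4\|w-\pi\|^2\\&\qquad\le r(\psi)+\frac\kappa2\|u-c\|^2+\frac b2\big(\|u-\pi\|^2-\|u-\pi^+\|^2\big).\end{aligned}$$

*Proof.* Optimality of $\psi_i$ gives

$$r(\psi_i)+\frac\kappa2\|u_i-c\|^2+\langle p,u_i-u\rangle+b\langle m_i-\pi,u_i-u\rangle\le r(\psi)+\frac\kappa2\|u-c\|^2.\tag{10}$$

Let $\sigma^2=\operatorname{avg}\|u_i-w\|^2$. The update of $m_i$ implies

$$\|m_{i+1}-w\|^2=(1-\eta)\|m_i-w\|^2+\eta\|u_i-w\|^2-\eta(1-\eta)\|u_i-m_i\|^2 .$$

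Bound the first coefficient by $1$ and sum over $i$. Since $m_1=\pi$, $\;\eta(1-\eta)\tau\ge2$ and $\frac\eta{1-\eta}\le\frac\kappa{2b}$, we get

$$\operatorname{avg}\|u_i-m_i\|^2\le\Big(1+\frac\kappa{2b}\Big)\sigma^2+\frac12\|w-\pi\|^2.\tag{11}$$

Next, average the identity

$$2\langle m_i-\pi,u_i-u\rangle=\|u_i-\pi\|^2-\|u_i-m_i\|^2-\|u-\pi\|^2+\|u-m_i\|^2 .$$

We have $\operatorname{avg}\|u_i-\pi\|^2=\sigma^2+\|w-\pi\|^2$ and $\operatorname{avg}\|u-m_i\|^2\ge\|u-\pi^+\|^2$. Together with (11), these give

$$b\operatorname{avg}\langle m_i-\pi,u_i-u\rangle\ge\frac b4\|w-\pi\|^2-\frac\kappa4\sigma^2-\frac b2\big(\|u-\pi\|^2-\|u-\pi^+\|^2\big).$$

Insert this into the average of (10), and use $\sigma^2\le\operatorname{avg}\|u_i-c\|^2$. ∎

#### 2) Proof of Theorem 2, Part (A)

The function $G(u)=g(\sum_ku_k)$ is convex and $ML$-smooth on $\mathcal H^M$. Every block of $\nabla G(o)$ equals $p$.

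Fix a rule for breaking ties in (6). Steps 1–3 of Algorithm 1 are then deterministic, and the candidates $\tilde\psi_k$ are independent. Let $\mu_k^t$ be the law of $\tilde\psi_k$ after round $t$. It is the mixture of $\mu_k^{t-1}$ and the uniform law on the $\psi_{k,i}$, with weights $1-\alpha$ and $\alpha$. Since $\alpha=1$ at $t=1$, the choice of $\mu_k^0$ is irrelevant. The mean output under $\mu_k^t$ is $\bar u_k^t$.

Fix any $\psi$, let $u=u(\psi)$, and define

$$P_t=G(\bar u^t)+\sum_k\mathbb E_{\mu_k^t}\Big[r_k+\frac\kappa4\|F_k-c_k\|^2\Big],\qquad E_t=P_t-\Phi(\psi)-\frac\kappa2\|u-c\|^2 .$$

Since $\bar u^t-o=\alpha(w-\pi^{t-1})$, smoothness and convexity at $o$ give

$$G(\bar u^t)\le(1-\alpha)G(\bar u^{t-1})+\alpha\Big[G(u)+\langle\nabla G(o),w-u\rangle+\frac{ML\alpha}2\|w-\pi^{t-1}\|^2\Big].$$

Note that $ML\alpha/2\le b/4$. Adding $\alpha$ times Lemma 2, summed over the clients, yields

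$$E_t\le(1-\alpha)E_{t-1}+\frac{\alpha b}2\big(\|u-\pi^{t-1}\|^2-\|u-\pi^t\|^2\big).$$

After multiplication by $t(t+1)$, this becomes

$$t(t+1)E_t\le t(t-1)E_{t-1}+4ML\big(\|u-\pi^{t-1}\|^2-\|u-\pi^t\|^2\big).$$

Summing up to $T=T_\kappa$ gives $E_T\le4ML\|u-c\|^2/T^2\le\frac\kappa2\|u-c\|^2$. Thus

$$P_T\le\Phi(\psi)+\kappa\|u-c\|^2 .$$

Finally we round, as in [16, Proposition 2.6]. Smoothness of $g$ and independence give

$$\mathbb E\,g\Big(\sum_kF_k(\tilde\psi_k)\Big)\le G(\bar u^T)+\frac L2\sum_k\mathbb E\|F_k(\tilde\psi_k)-\bar u_k^T\|^2 .$$

Each variance is at most $\mathbb E\|F_k(\tilde\psi_k)-c_k\|^2$, and $L/2\le\kappa/4$. Hence $\mathbb E\,\Phi(\psi^{\rm out})\le\mathbb E\,\Phi(\tilde\psi)\le P_T$. ∎

#### 3) Proof of Theorem 2, Part (B)

*Proximal gaps.* Define

$$\Gamma_s=\Phi_s(\psi^{[s]})-\inf_\psi\big\{\Phi_s(\psi)+\kappa_s\|u(\psi)-c^s\|^2\big\}\ge0 .$$

Consider $n_s$ successive calls of Mix in stage $s$. By (A), the corresponding gap at the input of a call is at most the expected decrease of $\Phi_s$ in that call. The point $\psi^{[s]}$ is a uniformly chosen input. So $\mathbb E\Gamma_s$ is at most $1/n_s$ times the expected initial suboptimality for $\Phi_s$.

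This suboptimality is at most $\Delta$ for $s=0$. For $s\ge1$ it equals $\Phi_s(\psi^{[s-1]})-\inf\Phi_s\le\Gamma_{s-1}$. Therefore

$$\mathbb E\Gamma_s\le16^{-s}\Delta/n.\tag{12}$$

*Distances to the centers.* Let $\hat u=u(\hat\psi)$. Compare $\hat\psi$ with $\psi^{[S]}$ in (7), and use the smoothness of $G$ with $ML\le\kappa_S$. This gives

$$\Phi_S(\hat\psi)+\tfrac32\kappa_S\|\hat u-c^S\|^2\le\Phi_S(\psi^{[S]}),$$

and hence $\kappa_S\|\hat u-c^S\|^2\le2\Gamma_S$.

Mix never increases its objective, and $\Phi_{s+1}(\psi^{[s]})=\Phi_s(\psi^{[s]})$. So for $s<S$,

$$\Phi_s(\hat\psi)+2\kappa_s\|\hat u-c^s\|^2=\Phi_{s+1}(\hat\psi)\le\Phi_S(\hat\psi)\le\Phi_S(\psi^{[S]})\le\Phi_s(\psi^{[s]}).$$

It follows that $\kappa_s\|\hat u-c^s\|^2\le\Gamma_s$. The same monotonicity gives $\Phi(\hat\psi)\le\Phi(\psi^0)$, so $B$ applies at $\hat\psi$.

*The gradient.* The optimality condition of (7) gives $\nabla_{\psi_k}\Phi(\hat\psi)=DF_k(\hat\psi_k)^*\xi_k$, where

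$$\xi=\nabla G(\hat u)-\nabla G(c^S)-4\sum_{s=0}^S\kappa_s(\hat u-c^s).$$

Thus $\|\xi\|\le5\sum_s\kappa_s\|\hat u-c^s\|\le5\sum_s\sqrt{2\kappa_s\Gamma_s}$. By (12) and Minkowski's inequality,

$$(\mathbb E\|\xi\|^2)^{1/2}\le5\sqrt2\sum_s2^{-s}\sqrt{\kappa\Delta/n}\le10\sqrt{2\kappa\Delta/n}.$$

This proves the gradient bound.

*Rounds.* Since $\kappa_s<4ML$, a call in stage $s$ uses at most

$$\sqrt{8ML/\kappa_s}+2\le7\cdot2^{-s}\sqrt{ML/\kappa}$$

rounds. There are at most $n-1$ calls in stage $0$ and at most $15$ in each later stage. Adding the final round gives at most $7(n+15)\sqrt{ML/\kappa}$. ∎

### C. Lower Bound

#### 1) The instance

Let

$$m=\lfloor M/2\rfloor,\qquad h=\big\lceil\sqrt{384\,mL/\kappa}\,\big\rceil,\qquad H=h+2/h .$$

Define $\sigma(c)=3c^2-2c^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Put

$$\chi(x)=\int_{-\infty}^x(8-|y-5|)_+\,dy,\qquad U(c,x)=\tfrac12c^2+\tfrac12x^2-\sigma(c)\chi(x).$$

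Both $\sigma$ and $\chi$ are nonnegative and nondecreasing, with $\sigma(c)\le\min\{1,3c^2\}$ and $\chi\le64$. We have

$$U\ge-64,\qquad U\ge-192c^2,\qquad U(0,0)=0,\qquad\nabla U(0,0)=0,\tag{13}$$

$$\chi'(x)-x\ge3\quad\text{for }x\le5.\tag{14}$$

*The chain.* There are gates $j=0,\dots,J$, where $J\ge1$ is chosen below. Gate $j$ has a receiving node $c_j$ and a sending node $x_j$. The receiver of gate $0$ is replaced by the constant $1$, and the sender of gate $J$ by the constant $0$.

For $j=1,\dots,J$, path $j$ joins $x_{j-1}$ to $c_j$. It has $h+2$ links and $h+1$ interior nodes. Its first and last links have weight $w_i=h$, and the others have weight $1$. The *mass* $\omega_\nu$ of a node $\nu$ is the largest weight of its links. Gate nodes have mass $h$, and the interior nodes of a path have total mass at most $3h$.

A *block* is a gate or an interior node. Number the blocks $0,\dots,N$ along the chain, where $N=J(h+2)$. Link $i$ joins blocks $i-1$ and $i$. The links are the samples, and $d_c=1$.

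*The clients.* One group of $m$ clients owns the even blocks, and another owns the odd blocks. If $M$ is odd, the remaining client has $F_k=0$ and $r_k=\frac12\|\psi_k\|^2$.

For each node $\nu$ that it owns, client $k$ has a variable $a_{k\nu}$, stored as the parameter $\psi_{k\nu}=s\sqrt{\omega_\nu}\,a_{k\nu}$. The scale $s>0$ is chosen below. At gate $j$ we write these variables as $c_{kj},x_{kj}$. A bar denotes the average over the owning group.

Client $k$ owns exactly one endpoint $\nu$ of each link $i$. Set

$$F_k(\psi_k)_i=\pm Bs\sqrt{Nw_i/2}\;a_{k\nu},$$

with the plus sign for a left endpoint. A node has at most two links, so the linear map $F_k$ has norm at most $B$. Finally, let

$$\ell(z)=\frac L2z^2,\qquad E=\frac{LB^2s^2m^2}{2H},\qquad r_k=\frac Em\sum_{j\text{ owned by }k}U(c_{kj},x_{kj}).$$

All local problems (6) are coercive, so they have solutions. Apart from the possible extra client,

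$$\frac\Phi E=\sum_i\frac{Hw_i}2\big(\bar a_{{\rm left}(i)}-\bar a_{{\rm right}(i)}\big)^2+\sum_{j=0}^J\frac1m\sum_kU(c_{kj},x_{kj}).\tag{15}$$

Since $\Phi(0)=E\,U(1,0)<0$, (13) gives $\Phi(0)-\inf\Phi\le128JE$.

#### 2) Supporting lemmas

**Lemma 3.** *After $t$ rounds and any subsequent local work, a protocol in $\mathcal Z(\kappa)$ has no active parameter in a block numbered above $t$.*

*Proof.* For each client, (6) separates over the blocks it owns. Consider an owned block $i\ge1$ whose parameters and links are all inactive. Both $\nabla r_k$ and $DF_k^*p$ vanish on this block.

If the block is an interior node, its part of (6) is a positive multiple of $a_{k\nu}^2$. If it is a gate, its part is

$$\frac EmU(c,x)+\frac{\kappa'B^2s^2h}4(c^2+x^2).$$

Since $\kappa'hH>384mL$, the second coefficient exceeds $192E/m$. By (13), zero is the unique minimizer in both cases. So no local operation activates the block.

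Now suppose that a local phase starts with active samples in $\{1,\dots,t\}$ and active blocks in $\{0,\dots,t\}$. This holds for $t=0$. Using those blocks, a client can activate no link beyond $t+1$. It can activate link $t+1$ only if it owns block $t$, and in that case it does not own block $t+1$. Hence all of its blocks above $t$ keep inactive links and remain inactive.

Since $\nabla g(z)=Lz$, the server adds no samples. The next phase therefore starts with active samples in $\{1,\dots,t+1\}$. ∎

**Lemma 4.** *If $c_{kJ}=0$ for all owners $k$ of gate $J$, then $\|\nabla\Phi\|^2>\dfrac{mLB^2E}{1536\,hH}$.*

*Proof.* Define the *tension* of link $i$ as $t_i=Hw_i(\bar a_{{\rm left}(i)}-\bar a_{{\rm right}(i)})$. Let $R_{k\nu}=\frac mE\,\partial\Phi/\partial a_{k\nu}$. By (15), $R_{k\nu}$ equals:

- the outgoing tension minus the incoming tension, at an interior node;
- $\partial_cU$ minus the incoming tension, at a receiver;
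- $\partial_xU$ plus the outgoing tension, at a sender.

Furthermore,

$$\|\nabla\Phi\|^2\ge\frac{mLB^2E}{2H}\,\Sigma,\qquad\Sigma=\sum_\nu\frac1{m\,\omega_\nu}\sum_kR_{k\nu}^2 .$$

Suppose for contradiction that $\Sigma\le1/(768h)$.

By Cauchy–Schwarz, the tensions within one path differ by at most $\sqrt{3h\Sigma}\le\frac1{16}$. Along path $j$ we have $\sum_i1/(Hw_i)=1$. Hence

$$T_j:=\bar x_{j-1}-\bar c_j=\sum_i\frac{t_i}{Hw_i}$$

is a weighted average of its tensions. At a gate node, the root mean square of $R_{k\nu}$ over $k$ is at most $\sqrt{h\Sigma}\le\frac1{16}$. Therefore

$$\partial_cU(c_{kj},x_{kj})=T_j+\epsilon_{kj}\quad(j\ge1),\qquad\partial_xU(c_{kj},x_{kj})=-T_{j+1}+\epsilon'_{kj}\quad(j<J).\tag{16}$$

For each $j$, both errors have root mean square at most $\frac18$ over $k$. Put $\epsilon_{k0}=0$.

We prove by induction that $T_j\ge2$ for all $j\ge1$. Let $0\le j<J$, assume that $j=0$ or $T_j\ge2$, and suppose that $T_{j+1}<2$.

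*An upper bound on $\bar x_j$.* We have $\partial_cU=c$ whenever $c>1$. So (16) gives $c_{k,j+1}\le2+|\epsilon_{k,j+1}|$ for every owner of gate $j+1$. Thus

$$\bar x_j=T_{j+1}+\bar c_{j+1}<4+\tfrac18 .$$

*A lower bound on $\bar x_j$.* Since $\partial_xU\le x$, every owner of gate $j$ has $x_{kj}\ge-2-|\epsilon'_{kj}|$. Call an owner *good* if $|\epsilon_{kj}|\le1$ and $|\epsilon'_{kj}|\le1$. By Markov's inequality, at least a fraction $\frac{31}{32}$ of the owners are good.

A good owner has $c_{kj}\ge1$. This holds by definition for $j=0$, and otherwise because $c_{kj}\ge\partial_cU=T_j+\epsilon_{kj}$. Hence $\sigma(c_{kj})=1$, and (16) gives

$$\chi'(x_{kj})-x_{kj}=T_{j+1}-\epsilon'_{kj}<3 .$$

By (14), $x_{kj}>5$. Averaging over all owners,

$$\bar x_j\ge5\cdot\tfrac{31}{32}-\tfrac2{32}-\tfrac18>4+\tfrac18 .$$

The two bounds conflict, which completes the induction. In particular $T_J\ge2$.

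On the other hand, $c_{kJ}=0$ makes $\partial_cU$ vanish at gate $J$. Then (16) gives $|T_J|\le\frac18$, a contradiction. ∎

#### 3) Proof of Theorem 3

Choose $s$ so that $E=1536\,hH\varepsilon^2/(mLB^2)$, and put $J=\lfloor\Delta/(128E)\rfloor$. We have $m\ge M/3$, $H\le3h$ and $h\le15\sqrt{ML/\kappa}$. Hence

$$E\le\frac{13824\,h^2\varepsilon^2}{MLB^2},\qquad128E\le\frac{4\cdot10^8\,\varepsilon^2}{\kappa B^2}\le\Delta .$$

Thus $J\ge1$, and the initial gap is at most $\Delta$.

By Lemma 3, a protocol that uses fewer than $N$ rounds leaves gate $J$ at zero. By Lemma 4, its output has $\|\nabla\Phi\|>\varepsilon$. Finally,

$$N\ge Jh\ge\frac{h\Delta}{256E}\ge\frac{\sqrt{ML\kappa}\,B^2\Delta}{256\cdot13824\cdot15\;\varepsilon^2}\ge10^{-9}\,\frac{\sqrt{ML\kappa}\,B^2\Delta}{\varepsilon^2}.\qquad∎$$

### D. Discussion

*a) Inexact solves in VIMMIX.* Suppose each solve in step 2 of Algorithm 1 is only within $\iota/M$ of the optimal value. Then (10) gains $\iota/M$, and Theorem 2(A) gains $\iota$. Inequality (12) becomes $\mathbb E\Gamma_s\le16^{-s}\Delta/n+16\iota/15$. Since $\sum_s\sqrt{\kappa_s}\le4\sqrt{ML}$, the bound on $(\mathbb E\|\nabla\Phi(\hat\psi)\|^2)^{1/2}$ increases by at most $30B\sqrt{ML\iota}$.

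*b) Limitations.* Our results concern full batches without privacy noise, and we report no experiments. The threshold in Theorem 1 is a worst-case statement, so it is consistent with the smaller penalties used successfully in the experiments of [1].

Theorem 2 counts communication and assumes near-global local solves, which can be computationally hard for neural networks. Theorem 3 shows that, for zero-respecting protocols, local gradients cannot replace such solves.

The hard instance in Theorem 3 uses nonconvex regularizers and a number of samples that grows with the bound. We leave open whether local penalties far below $L$, or protocols that are not zero-respecting, can improve on $\sqrt M/\varepsilon^2$.
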